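# A SHORT PROOF OF THE PARTIAL EQUIVALENCE OF RÉNYI AND HENTSCHEL–PROCACCIA DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Frigyesi and Hössjer (2001) proved that the $q$th Rényi and Hentschel–Procaccia dimensions of any Borel probability measure on $\mathbb R^p$ agree when $q>-1$. For $q\le -1$ they obtained an inequality, with equality for weakly diametrically regular measures. We give a short proof of the whole theorem.

The cases $-1<q<0$, $q=0$ and $q>0$ are covered by a single argument, consisting of a counting bound and one line of calculus. No assumption is made on the support, and the sums involved may diverge.

*Keywords and Phrases:* Generalized dimensions; Rényi dimension; Hentschel–Procaccia dimension; Information dimension; Weak diametric regularity

## 1. INTRODUCTION

Consider a Borel probability measure $\mu$ on $\mathbb R^p$. Its generalized dimensions describe how fast the mass near a $\mu$-distributed point decreases with the scale $h$. This mass can be measured either in a grid cube, following Rényi (1970), or in a ball, following Hentschel and Procaccia (1983).

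Write $\Gamma_h$ for the grid of cubes $\prod_{k=1}^p(i_kh,(i_k+1)h]$, $i\in\mathbb Z^p$. Put $\mu_h(x)=\mu(B(x,h))$, where $B(x,h)$ is the closed ball in the supremum norm. For fixed $q\in\mathbb R$, let

$$
\varphi(t)=\begin{cases}t^q/q,& q\ne0,\\ \log t,& q=0,\end{cases}
$$

with $\varphi(0)=-\infty$ if $q\le 0$. For every $q$, the function $\varphi$ is strictly increasing, has derivative $t^{q-1}$ for $t>0$, and does not change sign on $(0,1]$. The grid functional $\Lambda_\mu(q;\Gamma_h)$ and the ball functional $\Lambda_\mu(q;\Psi_h)$ are the numbers in $[0,1]$ determined by

$$
\varphi(\Lambda_\mu(q;\Gamma_h))=\sum_{\gamma\in\Gamma_h}\mu(\gamma)\varphi(\mu(\gamma)),\qquad
\varphi(\Lambda_\mu(q;\Psi_h))=\int\varphi(\mu_h)\,d\mu. \tag{1}
$$

These are the usual power means of order $q$, or geometric means if $q=0$. Cubes of mass zero are omitted from all sums. A divergent sum or integral in (1) gives $\Lambda_\mu=0$, and then $\log\Lambda_\mu=-\infty$.

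**DEFINITION 1** The lower $q$th Rényi and Hentschel–Procaccia (HP) dimensions are, respectively,

$$
d^-_\mu(q;\Gamma)=\liminf_{h\to0+}\frac{\log\Lambda_\mu(q;\Gamma_h)}{\log h},\qquad
d^-_\mu(q;\Psi)=\liminf_{h\to0+}\frac{\log\Lambda_\mu(q;\Psi_h)}{\log h}.
$$

The upper dimensions $d^+_\mu(q;\Gamma)$ and $d^+_\mu(q;\Psi)$ are the corresponding upper limits.

Theorem 1 of Frigyesi and Hössjer (2001) relates the two notions. The difficulty is that a light cube may have a much heavier neighbour, so that cube and ball masses are not comparable point by point. For $-1<q\le0$, those authors follow chains of increasingly heavy cubes until they reach one whose mass is comparable to that of its neighbourhood. We show that for $q>-1$ there is no need to find such cubes, or to estimate how much they contribute.

The theorem is stated in Section 2, where we also compare our argument with earlier ones. Section 3 contains a consequence for a functional from density estimation. The proofs, which rely on no earlier result about dimensions, are collected in Section 4.

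## 2. COMPARISON OF THE GRID AND BALL DEFINITIONS

For $\gamma\in\Gamma_h$, let $U(\gamma)$ consist of the $3^p$ cubes of $\Gamma_h$ whose closures meet that of $\gamma$. Thus $\gamma\in U(\gamma)$, and $\gamma'\in U(\gamma)$ if and only if $\gamma\in U(\gamma')$. We abbreviate

$$
a_\gamma=\mu(\gamma),\qquad b_\gamma=\sum_{\gamma'\in U(\gamma)}a_{\gamma'}.
$$

The following condition is needed only when $q\le-1$.

**DEFINITION 2** (Weak diametric regularity.) Let $q<0$. We call $\mu$ *weakly diametrically regular in the $(q,1)$th Rényi sense* if, for all small $h$,

$$
\sum_{\gamma\in\Gamma_h:\ a_\gamma>c\,b_\gamma}a_\gamma^{1+q}\ \ge\ \theta\sum_{\gamma\in\Gamma_h}a_\gamma^{1+q}, \tag{2}
$$

where $c=c(h)>0$ and $\theta=\theta(h)>0$ satisfy $\log c/\log h\to0$ and $\log\theta/\log h\to0$ as $h\to0$.

This restates Definition 5 of Frigyesi and Hössjer (2001) for $m=1$. There, $\theta$ is the ratio of the two sums.

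**THEOREM 1** (Frigyesi and Hössjer.) *Every Borel probability measure $\mu$ on $\mathbb R^p$ satisfies*

$$
d^\pm_\mu(q;\Psi)=d^\pm_\mu(q;\Gamma),\qquad q>-1, \tag{3}
$$

$$
d^\pm_\mu(q;\Psi)\le d^\pm_\mu(q;\Gamma),\qquad q\le-1. \tag{4}
$$

*If $\mu$ is weakly diametrically regular in the $(q,1)$th Rényi sense, then the two sides of* (4) *are equal.*

The substantial part is (3). We obtain it from a bound that is uniform in both $\mu$ and $h$:

**PROPOSITION 1** (Comparison at a fixed scale.) *Let $q>-1$ and $C=3^{p(2+q)/(1+q)}$. For every Borel probability measure $\mu$ on $\mathbb R^p$ and every $h>0$,*

$$
\Lambda_\mu(q;\Gamma_h)\le\Lambda_\mu(q;\Psi_h)\le C\,\Lambda_\mu(q;\Gamma_h). \tag{5}
$$

*The first inequality also holds for $q\le-1$.*

*Remark 1* (Earlier proofs.) The shortest earlier route to (3) known to us combines three arguments. Several of the works below use $1+q$ as their parameter.

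(i) For $q>0$, one bounds $\sum a_\gamma b_\gamma^q$ by $\sum b_\gamma^{1+q}$ and counts neighbours. For this range see also Pesin (1997) and Guysinsky and Yaskolko (1997).

(ii) For $q=0$, one applies $\log t\le t-1$ to $t=b_\gamma/a_\gamma$, as in Käenmäki, Rajala and Suomala (2013, Proposition 3.4).

(iii) For $-1<q<0$, one divides the cells into two classes according to the size of $b_\gamma/a_\gamma$. Counting neighbours shows that those with a large ratio carry at most half of $\sum a_\gamma^{1+q}$. Their contribution is subtracted, and the integral is estimated on the other class. The subtraction requires a finite sum. This is the argument of Ngai and Xu (2022, Section 4) for compactly supported measures on doubling spaces, which they present as a generalization of a result of Barbaroux, Germinet and Tcheremchantsev (2001).

Our proof adds only the scalar inequality (10) to the neighbour count already needed in (i). It then applies to all $q>-1$ at once, including when the sums diverge. The case distinction, the two classes in (iii), and the chains of the original proof all disappear.

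*Remark 2* (Origin of the ingredients.) The neighbour count is standard; see, for example, the proof of Proposition 3.2 in Käenmäki *et al.* (2013). Inequality (10) is a form of Young's inequality. For $q=0$ it is the inequality in (ii), and for $q>0$ it expresses the nonnegativity of the density power divergence of Basu *et al.* (1998). What we add is the way these are combined. The $b_\gamma$ are rescaled so that the right side of (10) has a nonpositive sum, and the sum is taken over the finite set $\{a_\gamma>\varepsilon\}$, on which the neighbour count remains valid.

## 3. A FUNCTIONAL FROM DENSITY ESTIMATION

Define $\Lambda'_\mu(q;\Psi_h)\in[0,1]$ by

$$
\varphi(\Lambda'_\mu(q;\Psi_h))=(2h)^{-p}\int_{\{\mu_h>0\}}\mu_h(x)\varphi(\mu_h(x))\,dx. \tag{6}
$$

For observations with distribution $\mu$, the density estimator with a rectangular kernel and bandwidth $h$ has mean $f_h=(2h)^{-p}\mu_h$. When $q\ne0$, the integral of $f_h^{1+q}$ over $\{f_h>0\}$ equals $(2h)^{-pq}\Lambda'_\mu(q;\Psi_h)^q$. Proposition 1 identifies the scaling exponents of this functional:

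**COROLLARY 1** *For $q>-1$ and $C$ as in Proposition 1,*

$$
C^{-1}\Lambda_\mu(q;\Psi_{2h})\le\Lambda'_\mu(q;\Psi_h)\le\Lambda_\mu(q;\Psi_{2h}). \tag{7}
$$

*Hence the upper and lower limits of $\log\Lambda'_\mu(q;\Psi_h)/\log h$ as $h\to0$ are $d_\mu^\pm(q;\Gamma)$.*

*Remark 3* (Normalization.) The last assertion corresponds to the range $q>-1$ of Theorem 3 in Frigyesi and Hössjer (2001), where (6) has the factor $h^{-p}$. The choice of factor does not affect the dimensions when $q\neq0$. At $q=0$ the factor $(2h)^{-p}$ is needed, since $h^{-p}$ would multiply them by $2^p$.

## 4. PROOFS

*Proof of Proposition 1* If $x\in\gamma$, then $B(x,h)$ contains $\gamma$ and is covered by the cubes of $U(\gamma)$. Hence

$$
a_\gamma\le\mu_h(x)\le b_\gamma,\qquad x\in\gamma. \tag{8}
$$

Since $\varphi$ is increasing, this gives the first inequality of (5) for every real $q$.

Now let $s=1+q>0$ and $N=3^p$, so that $C^s=N^{s+1}$. For $\varepsilon>0$, the set $F=\{\gamma\in\Gamma_h:a_\gamma>\varepsilon\}$ is finite. If $\gamma\in F$, a heaviest cube of $U(\gamma)$ also lies in $F$, and its mass is at least $b_\gamma/N$. Each cube belongs to $N$ of the sets $U(\gamma)$, so

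$$
\sum_{\gamma\in F}b_\gamma^s\le N^s\sum_{\gamma\in F}\ \sum_{\gamma'\in U(\gamma)\cap F}a_{\gamma'}^s\le C^s\sum_{\gamma\in F}a_\gamma^s. \tag{9}
$$

For all $a,y>0$ we have

$$
a\varphi(y)-a\varphi(a)=\int_a^y a\,t^{q-1}\,dt\le\int_a^y t^q\,dt=\frac{y^s-a^s}{s}, \tag{10}
$$

because $t-a$ has the sign of $y-a$ when $t$ lies between $a$ and $y$. Take $a=a_\gamma$ and $y=b_\gamma/C$, and sum over $F$. By (9), the right side has a nonpositive sum, whence

$$
\sum_{\gamma\in F}a_\gamma\varphi(b_\gamma/C)\le\sum_{\gamma\in F}a_\gamma\varphi(a_\gamma).
$$

All terms have the same sign. Letting $\varepsilon\to0$ therefore gives the same inequality for the full sums, finite or not. By the homogeneity of power means and (8),

$$
\varphi\Big(\frac{\Lambda_\mu(q;\Psi_h)}{C}\Big)=\int\varphi\Big(\frac{\mu_h}{C}\Big)d\mu
\le\sum_{\gamma\in\Gamma_h} a_\gamma\varphi\Big(\frac{b_\gamma}{C}\Big)
\le\sum_{\gamma\in\Gamma_h} a_\gamma\varphi(a_\gamma)=\varphi(\Lambda_\mu(q;\Gamma_h)).
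$$

As $\varphi$ is strictly increasing, the second inequality of (5) follows. ∎

*Proof of Theorem 1* Take logarithms in (5), divide by $\log h<0$ and let $h\to0$. This proves (3). The first inequality of (5) proves (4) in the same way.

Suppose now that $q\le-1$ and that (2) holds. On a cube with $a_\gamma>cb_\gamma$, (8) gives $\mu_h^q\ge(a_\gamma/c)^q$. Thus

$$
\int\mu_h^q\,d\mu\ \ge\ c^{-q}\sum_{\gamma:\ a_\gamma>cb_\gamma}a_\gamma^{1+q}\ \ge\ c^{-q}\theta\sum_{\gamma\in\Gamma_h}a_\gamma^{1+q},
$$

that is, $\Lambda_\mu(q;\Psi_h)\le c^{-1}\theta^{1/q}\Lambda_\mu(q;\Gamma_h)$. Since $\log(c^{-1}\theta^{1/q})/\log h\to0$, we obtain the reverse of (4). ∎

*Proof of Corollary 1* We use the familiar device of averaging over the position of the grid. For $u\in[0,2h)^p$, the balls $B(u+2hi,h)$, $i\in\mathbb Z^p$, are the closures of the cubes of a translate $\Gamma^u$ of $\Gamma_{2h}$. Only countably many hyperplanes $\{x_k=\text{const}\}$ have positive mass, so the boundaries of these cubes are $\mu$-null for Lebesgue almost every $u$. Substituting $x=u+2hi$ in (6) and using Tonelli's theorem, we get

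$$
\varphi(\Lambda'_\mu(q;\Psi_h))=(2h)^{-p}\int_{[0,2h)^p}\varphi(\Lambda_\mu(q;\Gamma^u))\,du.
$$

The ball functional is unchanged when $\mu$ is translated. By Proposition 1, every $\Lambda_\mu(q;\Gamma^u)$ therefore lies between $C^{-1}\Lambda_\mu(q;\Psi_{2h})$ and $\Lambda_\mu(q;\Psi_{2h})$. This proves (7). The last assertion follows from (3), since $\log(2h)/\log h\to1$. ∎
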